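# The exact exponent of distance-$d$ admission control in wireless networks under the $K$-hop interference model

Claude

*Autonomous unpublished manuscript*

## Abstract

How much capacity must a wireless network give up if each node decides on admission from its $d$-hop neighborhood alone? Under $1$-hop interference the loss is known to be a constant factor that tends to $1$ with $d$. Ganesan analyzed $2$-hop interference for $d=1$, and asked for the tradeoff between performance and decentralization under $K$-hop interference for all $K\ge2$ and $d\ge1$.

This paper determines that tradeoff, to within a factor $n^{o(1)}$, over all network graphs with $n$ nodes. The algorithms are deterministic and know $n$, and local computation is unrestricted. For every fixed $K\ge2$ and $d\ge1$, the best worst-case performance is $n^{1/\kappa+o(1)}$, where $\kappa=\kappa(K,d)$ is explicit. For the $2$-hop model of IEEE 802.11 and fixed $d\ge2$, it is $n^{2/(d+2)}$ up to a polylogarithmic factor. For $K\ge3$ the exponent is a step function of $d$ whose form depends on the parity of $K$. The upper bounds hold with an absolute constant and are attained by a threshold test.

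**Index terms:** wireless networks, admission control, distributed algorithms, $K$-hop interference model, fractional chromatic number.

## 1. Introduction

A network that carries voice or video should accept a new flow only if it can still give every link its promised bandwidth. Nearby wireless links cannot transmit together, so this is a question about the existence of a schedule. The answer can depend on the whole network, and gathering all demands at one place is expensive. A distributed algorithm instead lets each node inspect the demands within $d$ hops. To be safe it must reject some feasible demands, and the problem is to quantify this loss.

For $1$-hop interference, a factor $(2d+3)/(2d+2)$ is achievable on every network [9]. For $2$-hop interference, which models the RTS/CTS handshake of IEEE 802.11, Ganesan [10] gave bounds for $d=1$ and showed that the loss can be arbitrarily large. He left open the case of general $K\ge2$ and $d\ge1$. The present paper finds the polynomial order of the loss, in terms of the number of nodes, for every such pair.

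### 1.1. System Model and Problem Formulation

A network is a simple graph $G=(V,L)$ with $n$ nodes, not necessarily connected. Fix $K\ge2$, and throughout put
$$k=K-1,\qquad t=\lfloor k/2\rfloor .$$
Two distinct links *conflict* if an endpoint of one is within distance $k$ of an endpoint of the other. A set of links is *independent* if no two of them conflict.

A *schedule* assigns nonnegative durations to independent sets. It satisfies a demand vector $\tau\in\mathbb R_{\ge0}^L$ if each link $e$ is active for time at least $\tau(e)$. The least total duration of such a schedule is denoted $T^*(G,\tau)$, or $T^*(\tau)$. The vector $\tau$ is *feasible* if $T^*(\tau)\le1$.

The *view* $G_{v,d}$ of node $v$ is the subgraph induced by the nodes within distance $d$ of $v$. It is regarded as a network in its own right, so its conflicts are those given by paths inside it. Define
$$T_d^*(\tau)=\max_{v\in V}T^*(G_{v,d},\tau),\qquad \beta_{K,d}(G)=\sup_{\tau\ne0}\frac{T^*(\tau)}{T_d^*(\tau)} .$$
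Thus $\beta_{2,1}(G)$ is the invariant $\beta(G)$ of [10]. Let $\beta_{K,d}(n)$ be the maximum of $\beta_{K,d}(G)$ over $n$-node networks with at least one link.

In a *distance-$d$ algorithm*, each node $v$ accepts or rejects deterministically. It knows $n$, its own identifier, and $G_{v,d}$ with all identifiers and demands. A demand vector is admitted when all nodes accept, and an infeasible vector must never be admitted. The *worst-case performance* of the algorithm is the infimum of the numbers $\beta$ such that, on every $n$-node network, it admits every $\tau$ with $T^*(\tau)\le1/\beta$.

### 1.2. Summary of Results

Define
$$\kappa(K,d)=\begin{cases}
1 & K\text{ even and }d<K,\text{ or }K\text{ odd and }d\le t,\\
1+d/2 & K=2,\ d\ge2,\\
\lfloor d/K\rfloor+1 & K\ge4\text{ even},\ d\ge K,\ K\nmid d+1,\\
\lfloor d/K\rfloor+4/3 & K\ge4\text{ even},\ d\ge K,\ K\mid d+1,\\
\lfloor (d-t)/K\rfloor+2 & K\text{ odd},\ d>t.
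\end{cases}$$

**Theorem 1.** *Let $K\ge2$, $d\ge1$ and $\kappa=\kappa(K,d)$. The best worst-case performance of a distance-$d$ algorithm on $n$-node networks equals $\beta_{K,d}(n)$, and the following hold.*

*(a) $\beta_{K,d}(n)\le Cn^{1/\kappa}$, where $C$ is an absolute constant.*

*(b) For fixed $K$ and $d$, $\beta_{K,d}(n)\ge n^{1/\kappa-o(1)}$ as $n\to\infty$.*

*(c) For fixed $d\ge2$, $\beta_{2,d}(n)=\Omega\big(n^{2/(d+2)}/\log^4n\big)$.*

The first values of the exponent $1/\kappa$ are as follows.

| | $d=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|---|
| $K=2$ | 1 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | 2/9 | 1/5 |
| $K=3$ | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/3 | 1/4 | 1/4 |
| $K=4$ | 1 | 1 | 1 | 1/2 | 1/2 | 1/2 | 3/7 | 1/3 |
| $K=5$ | 1 | 1 | 1/2 | 1/2 | 1/2 | 1/2 | 1/3 | 1/3 |

The theorem has three consequences.

1. *No fixed radius avoids a polynomial loss when $K\ge2$.* The constant-factor guarantee of [9] is special to $K=1$.
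2. *In the $2$-hop model, every additional hop of information improves the exponent.*
3. *For $K\ge3$, only certain hops do so.* For odd $K$, the exponent eventually drops once in every $K$ hops. For even $K\ge4$, it eventually drops twice in every $K$ hops, with $\kappa$ increasing by $1/3$ and then by $2/3$.

Section 2 reviews related work and Section 3 gives the algorithm. Section 4 proves the lower bounds and then the upper bounds. Section 5 lists what remains open.

## 2. Related Work

The closest works are [9] and [10]. The latter bounds $\beta_{2,1}(G)$ from below using restricted matchings and cycles, and from above using the imperfection ratio of the conflict graph and a covering number. Centralized scheduling under $K$-hop interference is studied in [4, 15]. Kaiser and Kang [12] bound the corresponding chromatic index in terms of the maximum degree.

The analogous question for vertex coloring has a long history [7, 13]. Alon and Ben-Eliezer [1] considered $n$-vertex graphs in which every subgraph of radius $r$ is $c$-colorable, for fixed $r$ and $c\ge3$. They showed that the largest possible chromatic number is $n^{1/(r+1)}$ up to polylogarithmic factors. Locally colorable graphs also give lower bounds for distributed coloring [6]. These results do not determine $\kappa$. Here both the size and the radius are measured in the network, whereas the graph being colored is its conflict graph.

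Several ingredients below are borrowed.

- Lemma 12(b) is a dual form of the ball-growing argument used in network decomposition [2, 3, 14].
- The count of middle nodes in Proposition 13 resembles the square-root bound for set packing [11].
- The lower bounds use the local sparseness of random graphs, as in [1, 7].
- They also use random unique games, which are easy to satisfy locally but not globally, as in [5]. Constraints are encoded as conflicts in the manner of [8].

Ball growing supplies only the integer values of $\kappa$. The main new steps are Proposition 14, which gives the fractional values, and the networks that match the upper bound at every radius.

## 3. A Distributed Algorithm

The *threshold test* with parameter $\beta$ lets node $v$ accept exactly when $T^*(G_{v,d},\tau)\le1/\beta$. For $K=2$ and $d=1$ this is the test of [10]. No other use of the same information does better.

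**Proposition 2.** *For $\beta\ge\beta_{K,d}(n)$, the threshold test is a distance-$d$ algorithm with worst-case performance at most $\beta$. Every distance-$d$ algorithm has worst-case performance at least $\beta_{K,d}(n)$.*

*Proof:* If the test admits $\tau$, then $T^*(\tau)\le\beta T_d^*(\tau)\le1$. Since $T_d^*(\tau)\le T^*(\tau)$, it admits every $\tau$ with $T^*(\tau)\le1/\beta$.

Now suppose some algorithm admits every vector with $T^*\le1/\beta$, and let $T_d^*(\tau)=1/\beta$ on $G$. Fix a node $v$ and delete all links outside $G_{v,d}$. The resulting instance has $T^*\le1/\beta$, so $v$ accepts it. The view of $v$ has not changed, so $v$ also accepts $(G,\tau)$. Hence $\tau$ is admitted, and therefore feasible. This gives $\beta_{K,d}(G)\le\beta$. ∎

By Theorem 1(a), a sufficient condition for feasibility is therefore
$$T^*(G_{v,d},\tau)\le C^{-1}n^{-1/\kappa}\quad\text{for all }v\in V .$$

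## 4. Performance Analysis

### 4.1. Preliminaries

We have $T^*(\tau)\le T$ if and only if some random independent set contains each link $e$ with probability at least $\tau(e)/T$. By discarding links at random, this probability can be made exactly $\tau(e)/T$.

The quantity $\beta_{K,d}(n)$ is nonincreasing in $d$. It is nondecreasing in $n$, because isolated nodes can be added.

Logarithms are to base $2$, and "whp" means with probability tending to $1$ as $N\to\infty$. A binomial variable $X$ with mean at most $\lambda$ satisfies
$$\Pr(X\ge x)\le(3\lambda/x)^x. \tag{1}$$

A multigraph is *$D$-degenerate* if each nonempty subgraph has a vertex of degree at most $D$. Such a multigraph is $(D+1)$-colorable, has an acyclic orientation with out-degrees at most $D$, and is a union of $D$ forests.

**Lemma 3.** *Consider a random loopless multigraph on at most $2N$ vertices. Suppose that, for all vertex sets $A\subseteq B$, the number of edges that lie inside $B$ and meet $A$ is binomial with mean at most $p|A||B|$. Let $c$ be a positive integer with $(3\lambda/c)^c\le N^{-2}$. Then whp, for every vertex set $U$ with $p|U|\le\lambda$, the edges meeting $U$ form a $2c$-degenerate multigraph.*

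*Proof:* There are at most $(4N)^m$ pairs $A\subseteq B$ with $|B|=m$. If $p|A|\le\lambda$, then by (1) the pair has $cm$ or more such edges with probability at most $N^{-2m}$. Summing over $m\ge1$, whp no such pair does. Now take $A=U\cap B$. ∎

The constructions use the following random multigraph $H(N,b,q)$. There are two *sides*, left and right, each consisting of $N$ *cells*. There are $bN$ edges, called *bundles*. Each bundle independently receives a uniform left cell, a uniform right cell and a uniform *shift* $s\in\mathbb Z_q$.

Suppose some cells are colored with elements of $\mathbb Z_q$. A bundle is *satisfied* if both its cells are colored and the right color equals the left color plus $s$.

**Lemma 4.** *Let $b\ge\log^2N$ and let $u$ be a positive integer. Whp $H(N,b,q)$ has maximum degree at most $2b$, and no coloring of at most $u$ cells on each side satisfies more than*
$$x=\frac{6bu^2}{Nq}+3u\log(Nq+1)$$
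*bundles.*

*Proof:* The degree bound follows from Chernoff's inequality. There are at most $(Nq+1)^{2u}$ colorings. Each satisfies a binomial number of bundles with mean at most $bu^2/(Nq)$. By (1), this number reaches $x$ with probability at most $2^{-x}\le(Nq+1)^{-3u}$. ∎

We also use a standard fact about the binomial random graph $\mathbb G(N,\rho/N)$ with $\log^2N\le\rho\le\sqrt N$. Whp its maximum degree is at most $2\rho$ and its independence number is $O(N\log N/\rho)$.

### 4.2. Lower Bounds

#### The 2-hop model

The following network makes a link pass two independent tests, one at each endpoint. Each test costs a factor of about $\rho$, yet a view grows only by a factor $O(\rho)$ per hop.

**Proposition 5.** *For fixed $d\ge2$, $\beta_{2,d}(n)=\Omega(n^{2/(d+2)}/\log^4n)$.*

*Proof:* Let $\rho$ be a large integer and $N=\rho^{d+1}$. Take $H=H(N,\rho,1)$, and put a copy of $F=\mathbb G(N,\rho/N)$ on each side. Fix outcomes with the properties in Section 4.1.

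For each bundle create two new nodes, one in each of its cells, and join them by a link of demand $1$. Join two nodes by a link of demand $0$ whenever their cells are adjacent in a copy of $F$. The network has $2\rho^{d+2}$ nodes.

On each side, the cells used by an independent set of demand links are independent in $F$. Lemma 4, with $u=O(N\log N/\rho)$, bounds the size of such a set of links by $O(N\log^2N/\rho)$. The total demand is $\rho N$, so $T^*(\tau)=\Omega(\rho^2/\log^2N)$.

Links lead from any cell to at most $4\rho$ other cells, so a view meets $O(\rho^d)=O(N/\rho)$ cells. Apply Lemma 3 to $F$ with $\lambda=O(1)$ and $c=\lceil\log N\rceil$. It shows that these cells can be properly colored in $F$ with $O(\log N)$ colors.

Label each demand link of the view by the ordered pair of colors of its cells. Demand links form a matching, so two of them can conflict only through a link that comes from $F$. Hence links with the same label do not conflict, and $T_d^*(\tau)=O(\log^2N)$. Taking the largest $\rho$ with $2\rho^{d+2}\le n$ completes the proof. ∎

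#### Junctions and small radii

For $K\ge3$, conflicts will be created by relay nodes. The endpoints of demand links are called *terminals*. Given two families $\mathcal A,\mathcal B$ of sets of terminals, a *junction* between them consists of the following new nodes and links of demand $0$.

- If $K$ is odd, then for each $A\in\mathcal A$ and $B\in\mathcal B$ add a path on $k-1$ new nodes. Join its first node to all of $A$ and its last node to all of $B$.
- If $K$ is even, give each set $A$ in either family a *leg*. This is a path on $t$ new nodes, in positions $1,\dots,t$, whose first node is joined to all of $A$. The terminals in $A$ have position $0$, and the node in position $t$ is a *port*. Join every port of $\mathcal A$ to every port of $\mathcal B$.

In both cases the junction contains a path of length $k$ from each terminal of a set in $\mathcal A$ to each terminal of a set in $\mathcal B$.

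**Proposition 6.** *Fix $K\ge2$. If $K$ is odd, then $\beta_{K,t}(n)=\Omega(n)$. If $K$ is even, then $\beta_{K,K-1}(n)=\Omega(n/\log n)$.*

*Proof:* For odd $K$, take $m$ paths of length $t+1$ from a common node, and put demand $1$ on the last link of each. These links conflict pairwise, and a view of radius $t$ contains at most one of them. For $K=2$, use the example of [10]: a clique with a pendant link of demand $1$ at each node.

Let $K\ge4$ be even. Take disjoint links $u_xv_x$ of demand $1$, for $x\in\{0,1\}^m$. For each coordinate $g$, add a junction between the singletons $\{u_x\}$ with $x_g=0$ and the singletons $\{v_x\}$ with $x_g=1$. The $2^m$ demand links conflict pairwise, and there are $2^m(2+mt)$ nodes. The network is bipartite, with all $u_x$ in one class and all $v_x$ in the other.

Consider the view of a node $o$. By symmetry, assume that $o$ has position $i$ on a leg of $u_z$, where $i=0$ if $o=u_z$. Let $x\ne z$. The distance from $o$ to $u_x$ is at least $k-i$, and by parity it is at least $K-i$.

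Take a leg of $u_x$ in a junction that does not contain $o$. Every terminal other than $u_z$ has distance at least $i+1$ from $o$. So the port of this leg has distance at least $i+t+1$, and by parity at least $i+t+2$. The node in position $i$ on the leg therefore has distance at least
$$\min\{(K-i)+i,\ (i+t+2)+(t-i)\}=K .$$
It lies outside the view.

Thus, once $u_zv_z$ is removed, all conflicts between demand links in the view come from at most one junction. They form a bipartite graph, so $T_{K-1}^*(\tau)\le3$. ∎

#### The general construction

Fix $\varepsilon>0$, and let $\rho$ be a large power of $2$. In the rest of this subsection, implied constants may depend on $K$, $d$ and $\varepsilon$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log\rho$.

A *switch* is a pair of disjoint sets of cells, called its *halves*. A set of cells is *free* for the switch if it misses at least one half.

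**Lemma 7.** *Let $\rho^2\le N\le\rho^{O(1)}$. On $N$ cells there is a system of* small *switches, in which each half is one cell and each cell lies in $O(\rho)$ switches. There is also a system of* large *switches, in which each cell lies in $\tilde O(1)$ switches. Both systems have the following properties.*

*(a) Each cell shares a switch with $O(\rho)$ cells.*

*(b) A set that is free for all switches has $\tilde O(N/\rho)$ cells.*

*(c) For every set $U$ of at most $\rho^{-1-\varepsilon/2}N$ cells, there is a random set of cells that is free for all switches meeting $U$ and contains each cell with probability $\tilde\Omega(1)$.*

*Proof:* For small switches take the edges of $\mathbb G(N,\rho/N)$, so that (a) and (b) hold. By Lemma 3, with $\lambda=\rho^{-\varepsilon/2}$ and $c=O(1)$, the edges meeting $U$ form an $O(1)$-colorable graph. A random color class gives (c).

For large switches put $\Lambda=\lceil\log^2N\rceil$ and $u=\lceil N\Lambda/\rho\rceil$, and create $u\Lambda\le N$ switches. Each cell joins each switch independently with probability $1/u$, in a uniformly chosen half. Whp each cell lies in at most $2\Lambda$ switches and each switch has at most $2\rho/\Lambda$ cells. This gives (a).

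A fixed set of $u$ cells meets both halves of a given switch with probability at least $1/12$. So the expected number of free sets of size $u$ is at most $N^u\exp(-u\Lambda/12)=o(1)$. This gives (b).

At most $2\Lambda|U|$ switches meet $U$. Apply Lemma 3 to the incidence graph of cells and switches, with $p=1/u$ and $\lambda=2\rho^{-\varepsilon/2}$. The incidences of these switches can then be oriented with out-degrees at most some $D=O(1)$.

Let each of these switches pick a half uniformly and independently. Say that a cell *passes* if it lies in the picked half of every switch to which it points. This has probability at least $2^{-D}$.

Form an auxiliary graph by joining each cell $w$ to every other cell that is pointed to by a switch containing $w$. This graph has an orientation with out-degrees at most $2\Lambda D$, so it is $O(\Lambda)$-colorable. Take the passing cells of an independently chosen random color class.

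Suppose two of these cells lie in opposite halves of a switch meeting $U$. One of them is outside the picked half, so the switch points to it. The two cells are then adjacent in the auxiliary graph, a contradiction. This proves (c). ∎

One construction is used with three sets of parameters.

| Case | $K$ | $d$ | $N$ | $b$ | $q$ | Switches |
|---|---|---|---|---|---|---|
| A | odd | $jK+K-1+t,\ j\ge0$ | $\lceil\rho^{j+\varepsilon}\rceil$ | $\rho$ | $\rho$ | none |
| B | even, $\ge4$ | $jK+K-2,\ j\ge1$ | $\lceil\rho^{2j+1+\varepsilon}\rceil$ | $\rho$ | $1$ | large |
| C | even, $\ge4$ | $jK+K-1,\ j\ge1$ | $\lceil\rho^{3j+1+\varepsilon}\rceil$ | $\rho^2$ | $\rho$ | small |

Put a copy of the switch system on each side. Fix $H=H(N,b,q)$ satisfying Lemma 3 with $p=b/N$, $\lambda=\rho^{-\varepsilon/2}$ and $c=O(1)$. Require also that it satisfy Lemma 4, with $u$ the largest size of a free set on one side.

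Each bundle has two ends, called *sockets*, one in each of its cells. A socket consists of $q$ terminals, one of each color in $\mathbb Z_q$. In a bundle with shift $s$, join the left terminal of color $c$ to the right terminal of color $c+s$ by a link of demand $1/q$. Then add junctions of two kinds.

- For each switch, add a *switch junction* between the sockets in its first half and the sockets in its second half.
- For each cell and each of the $\log q$ binary digits of a color, add a *color junction*. Each socket of the cell contributes to $\mathcal A$ the set of its terminals with digit $0$, and to $\mathcal B$ the set of its terminals with digit $1$.

A path through a junction between different sockets has length at least $k$, with equality only if it goes from $\mathcal A$ to $\mathcal B$. Hence links in different bundles conflict exactly when they have terminals of different colors in one cell, or terminals in opposite halves of a switch. Every path giving such a conflict has length $k$ and runs through a single junction. Links in the same bundle also conflict.

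**Lemma 8.** *In cases A, B and C respectively, the number of nodes is $\tilde O(\rho^2N)$, $\tilde O(\rho N)$ and $\tilde O(\rho^3N)$, and $T^*(\tau)$ is $\tilde\Omega(\rho)$, $\tilde\Omega(\rho^2)$ and $\tilde\Omega(\rho^3)$.*

*Proof:* There are $2bN$ sockets and $2bNq$ terminals. In case A each cell needs $\tilde O(b^2)$ relays. Each socket needs $\tilde O(1)$ relays in case B and $O(\rho)$ relays in case C. The node counts follow.

An independent set of demand links uses at most one link per bundle, one color per cell, and a free set of cells on each side. It therefore defines a coloring of these cells that satisfies all its bundles. By Lemmas 4 and 7(b), its size is $\tilde O(N)$ in case A and $\tilde O(N/\rho)$ in cases B and C. The total demand is $bN$. ∎

A view may reach almost every cell. The next lemma shows that it nevertheless misses most conflicts.

**Lemma 9.** *Let $o$ be any node.*

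*(a) In cases B and C, there is a set $U$ of $O(\rho^{-1-\varepsilon}N)$ cells such that every switch with a port in $G_{o,d}$ meets $U$.*

*(b) In cases A and C, there are a set $Z$ of $O(\rho^{-\varepsilon}N/b)$ cells, at most two* home *bundles, and a labeling of the sides as* near *and* far*, with the following property. Call a bundle* remote *if it misses $Z$ and is not a home bundle. Then $G_{o,d}$ contains no path of length $k$ through a color junction between the far sockets of two remote bundles.*

*Proof:* Contract each socket to a vertex, so that each bundle becomes one edge. This does not increase distances, so lower bounds on distances may be proved in the contracted graph. All distances below are measured from $o$.

The *home sockets* are the socket containing $o$, or the one or two sockets to which the leg or path containing $o$ is attached. They lie in a single cell, and their bundles are the home bundles. The near side is the side reached from this cell by changing sides $j$ times.

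A *route* is a shortest path from $o$ to a socket. It is made of bundle edges and of *crossings*, which pass through a junction from one socket to another. No two bundle edges are consecutive, and only bundle edges change sides.

*Case A.* Let $Z$ consist of the cells within distance $j-1$, in $H$, of an end of a home bundle. Then $|Z|=O(b^{j-1})$, and $Z$ is empty if $j=0$.

On a route to a socket of a remote bundle, consider the part from the last socket of a home bundle to the next socket of a remote bundle. This part begins and ends with a crossing and has at least $j$ bundle edges. Its length is therefore at least $(j+1)k+j=d-t$. If the whole route has length exactly $d-t$, it has exactly $j$ bundle edges and ends on the near side.

So far sockets of remote bundles have distance at least $d-t+1$. A junction path between two of them does not contain $o$, and its middle node has distance at least $d+1$. This proves (b) in case A.

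*Routes in cases B and C.* Let $i\in\{0,\dots,t\}$ be the position of $o$. Call a route *direct* if $i\ge1$ and the route leaves the leg of $o$ through its port. In that case count its initial part, up to the first socket, as a crossing. This part has length at least $k-i$. All other routes begin by going to the home socket.

Let $a$ be the number of crossings, and let $h\le a$ be the number of bundle edges that follow a crossing. The length of the route is at least
$$ak+h-i\ \text{ if it is direct},\qquad ak+h+i\ \text{ otherwise}. \tag{2}$$
If equality holds, no bundle edge precedes the first crossing. So a route with $h=j$ and equality in (2) ends on the near side.

A crossing leads from a cell to one of $O(\rho)$ cells, and a bundle edge to one of at most $2b$ cells. A bundle edge before the first crossing must be the home bundle. Hence, for fixed $a$ and $h$, routes end in $O(\rho^ab^h)$ cells.

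In case C a junction involves at most two cells, so this count improves by a factor $\rho$ for direct routes. In that case define the *rank* of a route as $a+2h-1$ if it is direct and $a+2h$ otherwise. For fixed $r$, routes of rank at most $r$ end in $O(\rho^r)$ cells.

*Proof of (a).* Let $U$ be the set of cells that have a socket within distance $d-t$. It contains the home cell. A switch junction with a port in the view either contains $o$ or is entered along a whole leg, so its switch meets $U$.

By (2), a route of length at most $d-t$ has $ak+h\le d$, and the inequality is strict if the route is not direct. If $a+h\ge2j+1$, then $a\ge j+1$ and
$$ak+h=(k-1)a+(a+h)\ge jK+K-1,$$
with equality only for $(a,h)=(j+1,j)$.

In case B this forces $a+h\le2j$, so $|U|=O(\rho^{2j})$. In case C, either $a+h\le2j$ and $h\le j$, or the route is direct with $(a,h)=(j+1,j)$. Its rank is then at most $3j$, so $|U|=O(\rho^{3j})$. This proves (a).

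*Proof of (b) in case C.* Let $Z$ be the set of cells in which some route of rank at most $3j-1$ ends. Then $|Z|=O(\rho^{3j-1})=O(\rho^{-\varepsilon}N/b)$, and $Z$ contains the home cell. A route ending outside $Z$ has $a+2h\ge3j$, and hence $a\ge j$. There are two types.

1. If $a=j$, then $h=j$, the route is not direct, and it ends with a bundle edge. Its length is at least $jK+i$, with equality only on the near side.
2. If $a\ge j+1$, then $ak+h\ge d$, with equality only when $h=j$. Indeed, $a=j+1$ forces $h\ge j$, while $a\ge j+2$ gives
$$ak+h=(k-\tfrac12)a+\tfrac12(a+2h)\ge d+k-1 .$$
The length is thus at least $d-i$, with equality only on the near side.

Since $d-i\ge jK+i$, every far socket in a cell outside $Z$ has distance at least $jK+i+1$.

Let $\sigma$ be the far socket of a remote bundle. A route to $\sigma$ is either of type 2, or consists of a route of type 2 followed by the bundle edge. So $\sigma$ has distance at least $d-i+1$. If $i=0$, it lies outside the view and we are done.

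Otherwise, take the node in position $i$ on a leg of $\sigma$ in a color junction. This junction does not contain $o$. A path from $o$ reaches the node either from $\sigma$, or along another leg from a socket of the same cell. Its length is at least
$$\min\{(d-i+1)+i,\ (jK+i+1)+t+1+(t-i)\}=d+1 .$$
So no such leg lies entirely in the view. ∎

**Proposition 10.** *In each of the cases A, B and C, $T_d^*(\tau)=\tilde O(1)$. Consequently Theorem 1(b) holds.*

*Proof:* Fix a node $o$ and apply Lemma 9. In case B there are no color junctions, so call every bundle remote and label the sides arbitrarily.

By Lemma 3, the bundles that are not remote can be partitioned into $O(1)$ forests of $H$. Let the remote bundles form one more class. Choose a class uniformly at random, and select one link from each of its bundles as follows.

- For a forest, give one cell of each tree a uniform color, and extend the coloring so that all bundles of the tree are satisfied. Select the links that agree with these colors.
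- For the remote class, color the near cells uniformly. Select the links whose near terminals agree with these colors.

Each demand link is selected with probability $\Omega(1/q)$. No two selected links conflict in $G_{o,d}$ through a color junction. For the far side of the remote class, this is Lemma 9(b).

In cases B and C, also draw the random set of Lemma 7(c) independently on each side, using the set $U$ of Lemma 9(a). Keep only the links whose two cells are drawn. This removes all conflicts in the view that pass through switch junctions.

The remaining links of the view are independent in it, and each demand link $e$ remains with probability $\tilde\Omega(\tau(e))$. Hence $T_d^*(\tau)=\tilde O(1)$.

Now apply Lemma 8, with the largest $\rho$ for which its bound on the number of nodes is at most $n$. Letting $\varepsilon\to0$ gives the exponents
$$\frac1{j+2},\qquad\frac2{2j+2},\qquad\frac3{3j+4}$$
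in cases A, B and C. These equal $1/\kappa(K,d)$.

For $K\ge3$, the three cases and Proposition 6 cover the largest $d$ for each value of $\kappa$. Monotonicity in $d$ covers the other radii. For $K=2$, use Propositions 5 and 6. ∎

### 4.3. Upper Bounds

Let $G$ be any network. Scale $\tau$ so that $T_d^*(\tau)=1$, and put $R=T^*(\tau)\ge1$. The goal is to show that $n\ge cR^\kappa$ for an absolute constant $c>0$.

Let $B_i(v)$ be the set of nodes within distance $i$ of $v$, and let $E_i(v)$ be the set of links with an endpoint in $B_i(v)$. For a set $I$ of links, let $\Gamma[I]$ consist of $I$ and all links that conflict with a member of $I$. Functions on links are extended additively to sets. Let $P(e)$ be the number of nodes within distance $t$ of an endpoint of $e$.

**Lemma 11.** *(a) If $i+t+1\le d$, there is a random subset of $E_i(v)$, independent in $G$, that contains each $e\in E_i(v)$ with probability $\tau(e)$.*

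*(b) If $d>t$, then $\tau(E_t(v))\le1$ for all $v$, and $\sum_e\tau(e)P(e)\le n$.*

*Proof:* (a) A path of length at most $k$ between nodes of $B_{i+1}(v)$ stays in $B_{i+1+t}(v)$. So the links of $E_i(v)$ have the same conflicts in $G_{v,d}$ as in $G$, and $T^*(G_{v,d},\tau)\le1$.

(b) The links of $E_t(v)$ lie in $G_{v,d}$ and conflict pairwise there. This gives the first inequality, and summing it over $v$ gives the second. ∎

By linear programming duality, there is a function $y\ge0$ on the links such that $y(I)\le1$ for every independent set $I$ and $\sum_e\tau(e)y(e)=R$. Put
$$\mu(e)=\tau(e)y(e)/R,\qquad m_i(v)=\mu(E_i(v)).$$
Then $\mu$ is a probability measure on $L$.

**Lemma 12.** *(a) Every independent set $I$ satisfies $y(I)\le\mu(\Gamma[I])$. In particular, $y(uv)\le m_k(u)+m_k(v)$ for each link $uv$.*

*(b) If $g\ge0$ is an integer and $i+t+1+(g-1)K\le d$, then $m_i(v)\le R^{-g}$ for all $v$.*

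*Proof:* (a) Let $J$ be a random independent set that contains each $e$ with probability $\tau(e)/R$. The set $I\cup(J\setminus\Gamma[I])$ is independent, and its expected $y$-weight is $y(I)+1-\mu(\Gamma[I])$. This is at most $1$.

(b) The case $g=0$ is trivial. For $g\ge1$, the random set $I$ of Lemma 11(a) has expected weight $Rm_i(v)$, and $\Gamma[I]\subseteq E_{i+K}(v)$. By (a), $Rm_i(v)\le m_{i+K}(v)$. Now use induction on $g$. ∎

**Proposition 13.** *We always have $R\le n$. If $K$ is even, then $R^{\lfloor d/K\rfloor+1}\le n$. If $K$ is odd and $d>t$, then $R^{\lfloor(d-t)/K\rfloor+2}\le2n$.*

*Proof:* The links at any node have total demand at most $1$, so $R\le\tau(L)\le n$. We may therefore assume $d>t$.

Every link in $\Gamma[\{e\}]$ belongs to $E_{k-t}(w)$ for one of the $P(e)$ nodes $w$ within distance $t$ of $e$. By Lemma 12(a), $y(e)\le P(e)\max_wm_{k-t}(w)$. Multiplying by $\tau(e)$, summing, and using Lemma 11(b) gives
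$$R\le n\max_wm_{k-t}(w).$$

For even $K$ we have $k-t=t+1$, and Lemma 12(b) gives $m_{t+1}(w)\le R^{-\lfloor d/K\rfloor}$.

For odd $K$ we have $k-t=t$. With $g=\lfloor(d-t)/K\rfloor$, Lemma 12 gives $y(e)\le2R^{-g}$ for all $e$. Since $\tau(E_t(w))\le1$, it follows that $m_t(w)\le2R^{-g-1}$. ∎

It remains to obtain the fractional values of $\kappa$. The idea is to intersect two random choices, one that settles the conflicts at one end of each link and one that settles those at the other end.

**Proposition 14.** *Let $K$ be even and $d=jK+K-1$ with $j\ge1$. Then $n\ge cR^{j+4/3}$. If $K=2$, then $n\ge cR^{j+3/2}$. Here $c>0$ is an absolute constant.*

*Proof:* Put $M=R^{-j}$ and $\theta=nM/R$. We must show that $\theta\ge cR^{1/3}$, and that $\theta\ge cR^{1/2}$ when $K=2$. Since $R\ge1$, we may assume $\theta\le R/1024$. Lemma 12 gives
$$m_{k+t+1}(w)\le M\ \text{ for all }w,\qquad y(e)\le2M\ \text{ for all }e. \tag{3}$$

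Call a link $e$ *good* if $\tau(e)>0$ and
$$P(e)M\le4\theta\,y(e). \tag{4}$$
Every other link has $\mu(e)\le\tau(e)P(e)/(4n)$. By Lemma 11(b), the good links have measure at least $3/4$. By (3) and (4), they satisfy $P(e)\le8\theta$.

Orient each link $e$ from a *tail* $u_e$ to a *head* $v_e$ so that $m_k(u_e)\ge m_k(v_e)$. Lemma 12(a) gives $m_k(u_e)\ge y(e)/2$. Call a good link *light* if $m_k(v_e)\le y(e)/16$, and *heavy* otherwise.

*Step 1: the light links have measure at most $1/4$.* We claim that every nonempty set $S$ of light links contains a nonempty independent set $I$ with
$$\mu(\Gamma[I]\cap S)\le y(I)/4. \tag{5}$$
Given the claim, start with all light links, and repeatedly choose such an $I$ and delete $\Gamma[I]$. The union of the chosen sets is independent, so its $y$-weight is at most $1$. Summing (5) then proves the assertion.

To prove the claim, let $S_w$ be the set of links of $S$ with tail in $B_{t+1}(w)$. Suppose first that $\mu(S_w)\ge16M/R$ for some $w$. Lemma 11(a) gives an independent set $I\subseteq S_w$ with $y(I)\ge R\mu(S_w)\ge16M$. By (3),
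$$\mu(\Gamma[I])\le m_{k+t+1}(w)+\sum_{e\in I}m_k(v_e)\le M+\frac{y(I)}{16}\le\frac{y(I)}8 .$$

Now suppose that $\mu(S_w)<16M/R$ for all $w$. For $e,f\in S$, possibly equal, draw an arc $e\to f$ if $u_f$ is within distance $k$ of an endpoint of $e$, or if $v_f$ is within distance $k$ of $v_e$. Every link has a loop, and every conflicting pair has an arc in at least one direction.

Each node within distance $k$ of $e$ is within distance $t+1$ of one of the nodes counted by $P(e)$. Hence, by (4) and the bound on $\theta$,
$$\mu(\operatorname{out}(e))\le\frac{16P(e)M}R+\frac{y(e)}{16}\le\frac{y(e)}8 .$$
Also
$$\sum_{e\in S}\mu(e)\mu(\operatorname{in}(e))=\sum_{e\in S}\mu(e)\mu(\operatorname{out}(e)),$$
and $\mu$ is positive on $S$. So some $e\in S$ has $\mu(\operatorname{in}(e))\le y(e)/8$. Then $I=\{e\}$ satisfies (5).

*Step 2: a random independent set of heavy links.* For a power of two $P$, let $L_P$ be the set of heavy links with $P/2<P(e)\le P$. Let $a(v)$ be the total demand of the links in $L_P$ with head $v$.

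Consider the following experiment. At each node $w$, independently, place a Poisson number of *centers* with mean $m_0(w)/(2PM)$. For each center at $w$, draw independently a random independent subset of $E_k(w)$ as in Lemma 11(a).

If the links meeting a node set $B$ have measure $x$, the expected number of centers in $B$ lies between $x/(2PM)$ and $x/(PM)$. For $e\in L_P$ put $D(e)=B_{2k}(u_e)\cup B_{2k}(v_e)$. This set is covered by $P(e)$ balls of radius $k+t+1$. By (3), it contains at most one center in expectation.

Run the experiment twice, independently.

- In the first run, put $e\in L_P$ into $J$ if $D(e)$ contains exactly one center, this center lies in $B_k(u_e)$, and its set contains $e$.
- In the second run, put a node $v$ into $A$ if $B_{2k}(v)$ contains exactly one center, this center lies in $B_k(v)$, and its set contains a link of $L_P$ with head $v$.

Let $I=\{e\in J:v_e\in A\}$. We show that $I$ is independent. Take distinct $e,f\in I$.

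Suppose $u_f$ is within distance $k$ of an endpoint of $e$. Then the center of $f$ in the first run lies in $D(e)$, so it is also the center of $e$. Thus $e$ and $f$ belong to one independent set, a contradiction. By symmetry, this excludes every conflict that involves a tail. It also excludes $v_e=v_f$.

Suppose instead that $v_e\ne v_f$ are within distance $k$. Then they have the same center in the second run. The set of this center contains links with heads $v_e$ and $v_f$, which conflict. This is again a contradiction.

*Step 3: its weight.* The sets $D(e)$ and $B_{2k}(v_e)$ contain at most one center in expectation, and $\exp(-1)>1/3$. Hence for $e\in L_P$,
$$\Pr(e\in J)\ge\frac{\tau(e)\,m_k(u_e)}{6PM}\ge\frac{\tau(e)y(e)}{12PM}.$$
An independent set has at most one link with a given head. Since $e$ is heavy and satisfies (4),
$$\Pr(v_e\in A)\ge\frac{a(v_e)\,m_k(v_e)}{6PM}\ge\frac{a(v_e)\,y(e)}{96PM}\ge\frac{a(v_e)}{768\,\theta}.$$
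Two applications of the Cauchy–Schwarz inequality give
$$\sum_{e\in L_P}\tau(e)y(e)^2a(v_e)\ \ge\ \sum_{v\in V}\Big(\sum_{e\in L_P:\,v_e=v}\tau(e)y(e)\Big)^2\ \ge\ \frac{R^2\mu(L_P)^2}n .$$
Since $12\cdot768=96^2$ and $nM=\theta R$, we obtain
$$1\ge\mathbb E\,y(I)\ge\frac{R\,\mu(L_P)^2}{96^2P\theta^2},\qquad\text{that is,}\qquad\mu(L_P)\le96\,\theta\sqrt{P/R}.$$

By Step 1, the heavy links have measure at least $1/2$. If $L_P$ is empty for all $P>P_0$, summing over powers of two gives
$$\tfrac12\le384\,\theta\sqrt{P_0/R}.$$
We may always take $P_0=16\theta$, which gives $\theta\ge cR^{1/3}$. If $K=2$, then $t=0$ and $P(e)=2$ for every link. Taking $P_0=2$ gives $\theta\ge cR^{1/2}$. ∎

*Proof of Theorem 1:* The first assertion is Proposition 2. Part (a) follows from Proposition 14 when $K$ is even, $d\ge K$ and $K\mid d+1$, and from Proposition 13 otherwise. Parts (b) and (c) are Propositions 10 and 5. ∎

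## 5. Concluding Remarks

For every fixed $K\ge2$ and $d\ge1$, the exponent of the best worst-case performance of deterministic distance-$d$ admission control has been determined. Proposition 13 also gives $\beta_{K,d}(n)\le(2n)^{K/d}$ for all parameters. So for $0<\varepsilon\le1$, a radius of $O(K\varepsilon^{-1}\log n)$ suffices for performance $1+\varepsilon$.

Three questions remain. First, the bounds differ by a factor $O(\log^4n)$ for $K=2$ and by a factor $n^{o(1)}$ for $K\ge3$, and the lower bounds are proved only for fixed $K$ and $d$. Second, the extremal networks are random and carry no geometric constraints, so the lower bounds do not apply to restricted classes such as unit disk networks. Third, each node was allowed to solve its local scheduling problem exactly. The tradeoff between performance and local computation, also raised in [10], is not addressed here.
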